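\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Round Bounds for Incremental Optimization on Partitioned Features: When Every Machine Picks Its Own Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Luo and Zhang introduced incremental algorithms for data partitioned on features, in which every machine picks its own sample in each round. For $n$ samples and condition number $\kappa$ they gave a lower bound of order $(n+\sqrt{n\kappa})\log(1/\epsilon)$ rounds and left its tightness open. We show that the answer depends on the ratio $\beta$ between the smoothness of a loss and its smoothness in the features of one machine. Up to logarithmic factors that do not depend on $\epsilon$, the optimal dimension-free number of rounds is
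\[
\Big(n+\sqrt{\kappa}+\sqrt{n\kappa}\,\min\big\{1,(n/\beta)^{1/4}\big\}\Big)\log\frac1\epsilon .
\]
So the earlier bound is tight for all $\beta\le n$, and beyond that point it can be beaten by a factor of up to $\sqrt n$. This gain is impossible if the machines use a common sample. Our upper bound holds for general smooth convex losses, and our lower bound holds for all randomized oracle algorithms, with no span assumption.
\end{abstract}

\section{Introduction}
We study the regularized empirical risk minimization problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d} f(w)=\phi(w)+\frac\lambda2\|w\|^2,\qquad \phi(w)=\frac1n\sum_{l=1}^n\phi_l(w),
\end{equation}
where the loss $\phi_l$ of sample $l$ is convex and $L$-smooth. Write $\kappa=L/\lambda$. The coordinates of $w$ are divided into $m$ blocks, and machine $j$ is responsible for block $j$.

Chen, Luo and Zhang \cite{CLZ} defined a family $\mathcal I^{\lambda,L}$ of incremental algorithms for this setting. In a round, each machine selects a sample and uses the derivatives of that loss to update its own block. They gave a lower bound of order $(n+\sqrt{n\kappa})\log(1/\epsilon)$ on the number of rounds and left open whether it is tight.

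Their definition has a feature that ordinary finite-sum optimization lacks: different machines may select different samples. A round can therefore touch up to $m$ samples, although it sees only one block of each gradient. If this freedom is ignored, an optimal finite-sum method \cite{LanZhou,Katyusha} matches the bound. The freedom is also worthless when all the data sit on one machine. The real question is what it is worth when each loss is spread over many machines.

We measure the spread by a number $\beta\in[1,m]$, and require each loss to be $(L/\beta)$-smooth in each single block. For example, the loss $\frac12(a^Tw-b)^2$ has $\beta=m$ when the blocks of $a$ have equal norms. The hard function of \cite{CLZ} is separable across machines, so it only addresses $\beta=1$. Our contributions are the following.

\begin{itemize}
\item We determine the dimension-free round complexity for every $\beta$. Up to factors polylogarithmic in $n\beta\kappa$, it equals $\log(1/\epsilon)$ times
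\[
n+\sqrt\kappa\cdot
\begin{cases}
n^{1/2}, & 1\le\beta\le n,\\
n^{3/4}\beta^{-1/4}, & n\le\beta\le n^3,\\
1, & \beta\ge n^3 .
\end{cases}
\]
In the last regime, one sample per machine gives the same coefficient of $\sqrt\kappa$ as a full gradient in every round.

\item We show that the gain comes from selecting different samples. Algorithms that use a common sample need $\Omega(\sqrt{n\kappa}\log(1/\epsilon))$ rounds for every $\beta$.

\item For quadratic losses we give a better upper bound in the middle regime, at the price of a factor $\log d$. It shows that quadratic hard instances for that regime, such as ours, must have very large dimension.
\end{itemize}

\noindent\textbf{Related Work}
The closest work is \cite{CLZ}, which builds on the sample-partition bounds of \cite{AS}. With whole component gradients, the rate $n+\sqrt{n\kappa}$ is optimal \cite{LanZhou,WS,Katyusha}. Doubly stochastic methods such as \cite{ADSG} also sample a block, but they update one block at a time.

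Mishchenko, Hanzely and Richt\'arik \cite{MHR} proposed sampling blocks independently for different components. With our budget of $m$ partial gradients per iteration, their method ISEGA takes $O((n+\kappa)\log(1/\epsilon))$ iterations. With the same budget, the accelerated compression method ADIANA \cite{ADIANA} again gives $n+\sqrt{n\kappa}$, which He, Huang and Yuan \cite{HHY} proved optimal in their model of compression. These results do not use block smoothness. Safaryan, Hanzely and Richt\'arik \cite{SHR} obtain faster rates from smoothness matrices. Their workers multiply a whole component gradient by a known matrix before sparsifying it, which one partial gradient does not allow. We know of no earlier algorithm with one sample per machine that improves on $\sqrt{n\kappa}$ under our assumptions.

Our algorithm combines the SVRG estimator \cite{SVRG}, momentum \cite{Nesterov} and an accelerated proximal point loop \cite{Catalyst,APPA}. The new part is an analysis that charges the accumulated noise to the block smoothness. Our hard function is a tensor version of Nesterov's chain \cite{Nesterov}. To remove the span assumption we replicate and rotate it, adapting the block Krylov reduction of \cite{Chewi}; see \cite{DEM,NDDG} for related recent arguments.

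\section{Notations and Preliminaries}
The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for linear maps. Block $j$ of $w$ is $w^{[j]}\in\R^{d_j}$, and $\nabla_j$ is the gradient with respect to it. We write $v^{\otimes t}$ for the $t$-fold tensor power, with $v^{\otimes0}=1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We use three standard facts.

\begin{enumerate}
\item \textbf{Smooth convex functions}. If $g$ is convex and $L$-smooth, then
\begin{equation}\label{eq:coco}
\|\nabla g(x)-\nabla g(y)\|^2\le 2L\big(g(x)-g(y)-\ip{\nabla g(y)}{x-y}\big).
\end{equation}
If also $\min g=0$, then $\|\nabla g\|^2\le2Lg$. In that case $\sqrt g$ is $\sqrt{L/2}$-Lipschitz, and
\begin{equation}\label{eq:double}
g(x+y)\le2g(x)+L\|y\|^2 .
\end{equation}

\item \textbf{Block smoothness}. We call $g$ \emph{$L_b$-block-smooth} if $g(x+u)\le g(x)+\ip{\nabla g(x)}{u}+\frac{L_b}2\|u\|^2$ whenever $u$ is supported on one block. If the blocks of a random vector $\xi$ are independent and have mean zero, adding them one at a time gives
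\begin{equation}\label{eq:noise}
\E\, g(x+\xi)\le g(x)+\frac{L_b}2\,\E\|\xi\|^2 .
\end{equation}

\item \textbf{Moreau envelope}. For $\gamma>0$ let $M(y)=\min_x\{f(x)+\frac\gamma2\|x-y\|^2\}$, and let $\prox(y)$ be the minimizing point. Then $M$ has the same minimizer as $f$, is $\gamma$-smooth and $\frac{\lambda\gamma}{\lambda+\gamma}$-strongly convex, and satisfies $\prox(y)=y-\nabla M(y)/\gamma$.
\end{enumerate}

\section{Definitions and Framework}
Throughout, $n\ge2$, $1\le\beta\le m$ and $\kappa=L/\lambda\ge1$.

\subsection{Problem Family}
\begin{definition}[problem family $\cP_\beta$]
An instance of $\cP_\beta$ is a problem \eqref{eq:problem} with $m$ blocks of arbitrary finite dimensions in which every $\phi_l$ is convex, $L$-smooth and $(L/\beta)$-block-smooth. Let $w^*$ be its minimizer. A random point $\hat w$ has \emph{accuracy $\epsilon$} if $\E\|\hat w-w^*\|^2\le\epsilon\|w^*\|^2$.
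\end{definition}

A convex $L_b$-block-smooth function is $mL_b$-smooth, so $[1,m]$ is the whole relevant range of $\beta$. Measuring accuracy by the relative objective gap would change $\epsilon$ by a factor of at most $\kappa+1$.

\subsection{Incremental Algorithm Family}
\begin{definition}[incremental algorithm]\label{def:alg}
An incremental algorithm knows $n,m,L,\beta,\lambda$ and the block dimensions, and runs for $R\ge1$ rounds. In each round, every machine $j$ names a sample $l_j$ and a point $u^j\in\R^d$, and receives $\nabla_j\phi_{l_j}(u^j)$. The queries and the final output are arbitrary measurable functions of a random seed and of all answers from earlier rounds. The algorithm uses a \emph{common sample} if $l_1=\dots=l_m$ in every round.
\end{definition}

This is the oracle form of the family $\mathcal I^{\lambda,L}$. We make three remarks on the correspondence.

\begin{itemize}
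\item Our algorithms obey the stricter rules of $\mathcal I^{\lambda,L}$. Each machine only forms linear combinations of its own partial gradients, and it broadcasts a constant number of vectors of $\R^{d_j}$ per round.

\item The family $\mathcal I^{\lambda,L}$ also permits products with Hessian blocks and with diagonal matrices. Our hard losses are quadratic, so a Hessian product is a difference of two partial gradients. Multiplying by a known matrix is free in Definition~\ref{def:alg}. Up to a constant factor, our lower bounds therefore cover every member of $\mathcal I^{\lambda,L}$ that learns about the losses only through these operations. As in \cite{CLZ}, the hard losses are general quadratics, not losses of a linear predictor.

\item We take $L$ to bound the smoothness of each loss, as is usual for finite sums. If only the smoothness of the average is bounded, incremental steps gain nothing; see the end of Section~\ref{sec:common}.
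\end{itemize}

\section{Main Results}
We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/64$. If an incremental algorithm reaches accuracy $\epsilon$ in $R$ rounds on every quadratic instance of $\cP_\beta$, then
\[
R=\Omega\left(\Big(\frac{n}{\log(n\beta)}+\sqrt\kappa+\sqrt{n\kappa}\,\min\big\{1,(n/\beta)^{1/4}\big\}\Big)\log\frac1\epsilon\right).
\]
Instances of dimension $d=(nm)^{O(R)}$ suffice for this conclusion.
\end{theorem}

It is matched, up to logarithmic factors, for all convex losses.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1/2$. There is an incremental algorithm that reaches accuracy $\epsilon$ on every instance of $\cP_\beta$ in
\[
O\left(\Big(n+\sqrt\kappa+\sqrt{n\kappa}\,\min\big\{1,(n/\beta)^{1/4}\big\}\Big)\log(n\kappa)\log\frac\kappa\epsilon\right)
\]
rounds.
\end{theorem}

Consider perfectly spread losses, $\beta=m$. With $m=n$ machines every sample can be touched in every round, and yet Theorem~\ref{thm:lower} still forces order $\sqrt{n\kappa}$ rounds. A gain appears exactly when the machines outnumber the components of the sum, which may be mini-batches of data. The next theorem shows that this gain requires different machines to work on different components.

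\begin{theorem}\label{thm:common}
Under the assumptions of Theorem~\ref{thm:lower}, an algorithm that uses a common sample needs $R=\Omega(\sqrt{n\kappa}\log(1/\epsilon))$ rounds, for every $\beta$.
\end{theorem}

The hard instances have exponentially large dimension. Our last result shows that quadratic ones cannot have polynomial dimension.

\begin{theorem}\label{thm:quad}
Let $0<\epsilon\le1/2$. There is an incremental algorithm that reaches accuracy $\epsilon$ on every quadratic instance of $\cP_\beta$ of dimension $d$ in
\[
O\left(\Big(n+\sqrt\kappa+n\sqrt{\kappa/\beta}\Big)\log(dn\kappa)\log\frac\kappa\epsilon\right)
\]
rounds.
\end{theorem}

For example, let $\beta=m=\kappa=n^2$ and $\epsilon=1/64$. Theorem~\ref{thm:lower} gives $\Omega(n^{5/4})$ rounds, while Theorem~\ref{thm:quad} gives $O(n\log(dn)\log n)$. So for large $n$, any quadratic instances that prove Theorem~\ref{thm:lower} have $\log d=\Omega(n^{1/4}/\log n)$.

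\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thm:lower}}
We build a chain whose solution at level $t$ is a multiple of $v^{\otimes t}$. Each query appends one tensor factor, so the factors available to the algorithm appear in chronological order. We then arrange that the factors obtained in $n/2$ consecutive rounds cannot be combined to approximate $v$.

\paragraph{Reduction to span runs.}
A \emph{span run} is a sequence of $R$ rounds of queries, followed by an output, with one restriction: for every $j$, block $j$ of each query point and of the output lies in the span of the answers that machine $j$ received in earlier rounds. The samples and the coefficients are arbitrary, and may depend on the instance.

\begin{lemma}\label{lem:reduce}
Suppose that on some quadratic instance of $\cP_\beta$ of dimension $D$, every span run of length $R$ satisfies $\|\hat w-w^*\|^2\ge\delta\|w^*\|^2$. Then every $R$-round incremental algorithm satisfies $\E\|\hat w-w^*\|^2\ge\frac\delta2\|w^*\|^2$ on some quadratic instance of $\cP_\beta$ of dimension $2(mR+1)D^2$, whose minimizer has the same norm. The statement also holds when both runs and algorithms use a common sample.
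\end{lemma}

\begin{proof}
Up to constants, $\phi_l(w)=\frac12w^TH_lw-b_l^Tw$. Let $P=2(mR+1)D$. On matrices $W\in\R^{D\times P}$ with the Frobenius norm, partitioned into blocks of rows, define
\[
\bar\phi_l(W)=\tfrac12\tr(W^TH_lW)-b_l^TWe_1 .
\]
The smoothness and block smoothness are unchanged, and the regularized minimizer is $w^*e_1^T$. Let $U=\mathrm{diag}(U_1,\dots,U_m)$, where the $U_j$ are independent uniformly random isometries from $\R^{d_j}$ onto the $j$-th block space. Run the algorithm, with its seed fixed, on the losses $\bar\phi_l\circ U$. These form an instance of $\cP_\beta$.

We expose $U$ gradually. At any time $U_j$ is known on a subspace $V_j$. Given all exposed values, the restrictions $U_j:V_j^\perp\to(U_jV_j)^\perp$ are independent uniformly random isometries. This property is preserved when we expose the image or preimage of a vector determined by the values already exposed.

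In each round, first expose the images of all blocks of the $m$ query points. A new unit direction in $V_j^\perp$ is mapped to a uniform unit vector of $(U_jV_j)^\perp$. We generate this image by projecting a fresh standard Gaussian matrix onto $(U_jV_j)^\perp$ and normalizing. The unrotated answers $\nabla_j\bar\phi_{l_j}(Uu^j)$ are now determined. Expose their preimages, which are what the algorithm receives. After the last round, expose the image $\hat W$ of the output.

By induction, $U_jV_j$ always lies in the span of the Gaussian matrices of machine $j$ and of its unrotated answers so far. Each machine needs at most $mR+1$ Gaussian matrices, and we draw all of them in advance. Their rows span a subspace $\cZ\subseteq\R^P$ of dimension at most $P/2$ with a rotation-invariant law. Hence the projection $\pi$ of $e_1$ onto $\cZ^\perp$ is almost surely nonzero, and $\E\|\pi\|^2\ge1/2$.

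Put $z=\pi/\|\pi\|^2$, so that $e_1^Tz=1$. The map $W\mapsto Wz$ acts on each block separately, sends every Gaussian matrix to zero, and satisfies
\[
\nabla\bar\phi_l(W)\,z=(H_lW-b_le_1^T)z=\nabla\phi_l(Wz).
\]
It therefore maps the unrotated execution to a span run on the original instance with the same samples. Consequently
\[
\|\hat W-w^*e_1^T\|_F^2\ge\frac{\|\hat Wz-w^*\|^2}{\|z\|^2}\ge\|\pi\|^2\delta\|w^*\|^2 .
\]
Take expectations, also over the seed, and fix a $U$ whose expected error is at least the average.
\end{proof}

\paragraph{The hard function.}
Take $G$ groups of $s$ machines each, where $Gs\le m$, and let $c(j)$ be the group of machine $j$. Any remaining machine gets one coordinate on which the losses do not depend, and is ignored below. Let $\cH=\cH_1\oplus\dots\oplus\cH_G$ be an orthogonal sum of Euclidean spaces, with projections $\Pi_c$ onto $\cH_c$. Suppose we have a unit vector $v\in\cH$ and vectors $a_{j,l}\in\cH_{c(j)}$ such that
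\begin{equation}\label{eq:design}
\frac1n\sum_{l=1}^na_{j,l}=\Pi_{c(j)}v,\qquad \ip{a_{j,l}}{v}=\frac1G,\qquad\|a_{j,l}\|^2\le\alpha .
\end{equation}

Let $N=4R$. Block $j$ consists of levels $w_{j,t}\in\cH^{\otimes(t-1)}\otimes\cH_{c(j)}$ for $1\le t\le N$. Define $X_0=1$ and
\[
X_t(w)=\frac1{\sqrt s}\sum_jw_{j,t}\in\cH^{\otimes t},\qquad
Y_{l,t}(w)=\frac1{\sqrt s}\sum_j(I\otimes a_{j,l}^T)\,w_{j,t}\in\cH^{\otimes(t-1)},
\]
where $I\otimes a^T$ contracts the last factor with $a$. Given $\nu>0$, let $q\in(0,1)$ solve $\nu(1-q)^2=\lambda q$. Since $q^{-1/2}-q^{1/2}=\sqrt{\lambda/\nu}$,
\begin{equation}\label{eq:q}
\log(1/q)\le2\log\big(1+\sqrt{\lambda/\nu}\big).
\end{equation}
The losses are the convex quadratics
\begin{equation}\label{eq:hard}
\phi_l(w)=\frac\nu2\sum_{t=1}^N\|X_{t-1}(w)-Y_{l,t}(w)\|^2+\frac{\nu(1-q)}2\|X_N(w)\|^2 .
\end{equation}
Write $r_t=X_t-Y_{l,t+1}$ for $0\le t<N$, and $r_N=(1-q)X_N$. Level $t$ of $\nabla_j\phi_l$ is then
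\begin{equation}\label{eq:grad}
\frac\nu{\sqrt s}\Big((I\otimes\Pi_{c(j)})\,r_t-r_{t-1}\otimes a_{j,l}\Big).
\end{equation}

\begin{lemma}\label{lem:hard}
Each loss \eqref{eq:hard} is $2\nu(1+G\alpha)$-smooth and $\frac{2\nu(1+\alpha)}s$-block-smooth. The minimizer of $f$ is
\[
w^*_{j,t}=s^{-1/2}q^t\,v^{\otimes(t-1)}\otimes\Pi_{c(j)}v .
\]
It satisfies $X_t(w^*)=q^tv^{\otimes t}$ and $\|w^*\|^2=\sum_{t=1}^Nq^{2t}$.
\end{lemma}

\begin{proof}
The Hessian form of $\phi_l$ in a direction $u$ is at most $2\nu\sum_{t=1}^N(\|X_t(u)\|^2+\|Y_{l,t}(u)\|^2)$. Different groups contribute orthogonal terms to $X_t$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:XY}
\|X_t(u)\|^2\le\sum_j\|u_{j,t}\|^2,\qquad\|Y_{l,t}(u)\|^2\le G\alpha\sum_j\|u_{j,t}\|^2 .
\end{equation}
If $u$ is supported on one block, the coefficients $1$ and $G\alpha$ improve to $1/s$ and $\alpha/s$. This proves the smoothness claims.

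At the stated point, \eqref{eq:design} gives $X_t=q^tv^{\otimes t}$ and $Y_{l,t}=q^tv^{\otimes(t-1)}$. So $r_t=(1-q)q^tv^{\otimes t}$ for every $l$ and all $0\le t\le N$. The average of \eqref{eq:grad} over $l$ is then $-\nu(1-q)^2q^{-1}w^*_{j,t}=-\lambda w^*_{j,t}$. Hence $\nabla f(w^*)=0$. The norm follows from $\sum_j\|\Pi_{c(j)}v\|^2=s$.
\end{proof}

\paragraph{What a span run can reach.}
The next lemma is the core of the lower bound. It makes no assumption on the angles between its subspaces, whose sum may be all of $\cH$.

\begin{lemma}\label{lem:tensor}
Let $\cA_1,\dots,\cA_K$ be subspaces of $\cH$. Suppose that the projection of the unit vector $v$ onto each of them has squared norm at most $1/2$. Put
\[
\cR_t^{(k)}=\sum_{1\le k_1\le\dots\le k_t\le k}\cA_{k_1}\otimes\dots\otimes\cA_{k_t},\qquad\cR_0^{(k)}=\R .
\]
Then $\dist(v^{\otimes t},\cR_t^{(K)})^2\ge1/2$ for all $t\ge2K-1$.
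\end{lemma}

\begin{proof}
Write $v=p_k+p_k^\perp$ with $p_k\in\cA_k$ and $p_k^\perp\perp\cA_k$. Expand $v^{\otimes t}$ from left to right, keeping in each term a counter that starts at $1$. While the counter is some $k\le K$, split the current factor as $p_k+p_k^\perp$, and increase the counter in the term that takes $p_k^\perp$. Once the counter reaches $K+1$, leave the remaining factors equal to $v$ and call the term \emph{complete}.

Any two terms are orthogonal, because at the first position where they differ one has $p_k$ and the other has $p_k^\perp$. Their squared norms are the path probabilities of a counter that leaves state $k$ with probability $\|p_k^\perp\|^2\ge1/2$ at each step. So the sum $z$ of the complete terms satisfies
\[
\ip{z}{v^{\otimes t}}=\|z\|^2\ge\Pr[\mathrm{Binomial}(t,\tfrac12)\ge K]\ge\tfrac12 .
\]

It remains to check that $z\perp\cR_t^{(K)}$, for then the distance is at least $\|z\|$. A complete term has the factors $p_1^\perp,\dots,p_K^\perp$ at some positions $i_1<\dots<i_K$. Take any sequence $k_1\le\dots\le k_t$ in $\{1,\dots,K\}$. The map $b\mapsto k_{i_b}$ from $\{1,\dots,K\}$ to itself is nondecreasing, so it has a fixed point $b$. At position $i_b$, the factor $p_b^\perp$ is orthogonal to $\cA_{k_{i_b}}=\cA_b$. Hence the term is orthogonal to $\cA_{k_1}\otimes\dots\otimes\cA_{k_t}$.
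\end{proof}

Cut a span run into $K=\lceil R/\lfloor n/2\rfloor\rceil$ consecutive \emph{epochs} of at most $\lfloor n/2\rfloor$ rounds. Let $\cA_k$ be the span of the vectors $a_{j,l}$ for which machine $j$ queries sample $l$ in epoch $k$.

\begin{lemma}\label{lem:run}
If these subspaces satisfy the hypothesis of Lemma~\ref{lem:tensor}, then the output of the run satisfies
$\|\hat w-w^*\|^2\ge\frac14q^{12R/n}\|w^*\|^2$.
\end{lemma}

\begin{proof}
We claim that level $t$ of every answer given in epochs $1,\dots,k$ lies in $\cR_t^{(k)}$. We use induction over the rounds. At a query point of epoch $k$, level $t$ of every block lies in $\cR_t^{(k)}$, and hence so does $X_t$. Contracting the last factor maps $\cR_{t+1}^{(k)}$ into $\cR_t^{(k)}$, so $r_t\in\cR_t^{(k)}$.

Each vector $a_{j,l}$ lies in a single summand of $\cH$. Thus $\Pi_c$ preserves each of $\cA_1,\dots,\cA_k$, and the first term of \eqref{eq:grad} lies in $\cR_t^{(k)}$. The second term lies in $\cR_{t-1}^{(k)}\otimes\cA_k\subseteq\cR_t^{(k)}$. This proves the claim.

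In particular $X_t(\hat w)\in\cR_t^{(K)}$. By \eqref{eq:XY} and Lemmas~\ref{lem:hard} and~\ref{lem:tensor},
\[
\|\hat w-w^*\|^2\ge\sum_{t=1}^N\|X_t(\hat w)-q^tv^{\otimes t}\|^2
\ge\frac12\sum_{t=2K-1}^Nq^{2t}
=\frac{q^{4(K-1)}}2\sum_{t=1}^{N-2K+2}q^{2t}.
\]
The last sum is at least $\|w^*\|^2/2$, because $N-2K+2\ge N/2$. Finally $K-1\le3R/n$.
\end{proof}

Suppose that the instance lies in $\cP_\beta$ and that the hypothesis of Lemma~\ref{lem:run} holds for every span run. Lemma~\ref{lem:reduce} then gives $\epsilon\ge\frac18q^{12R/n}$. By \eqref{eq:q} and $\epsilon\le1/64$,
\begin{equation}\label{eq:master}
R\ge\frac{n\log(1/\epsilon)}{48\log(1+\sqrt{\lambda/\nu})}\ge\frac n{48}\sqrt{\frac\nu\lambda}\,\log\frac1\epsilon .
\end{equation}

\paragraph{Choice of the vectors.}
Large groups make the block smoothness small, but the $s$ machines of a group could divide the samples among themselves. To prevent this, we add to $a_{j,l}$ a mask that is private to machine $j$ and sums to zero over its $n$ samples. Set
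\[
s=\big\lceil\sqrt{\beta/n}\,\big\rceil,\qquad G=\lfloor\beta/s\rfloor,\qquad\nu=\frac L{6ns}.
\]
Since $n\ge2$, we have $s\le\beta$. Hence $\beta/2\le Gs\le m$.

Let $\cH_c$ have an orthonormal basis consisting of a vector $e_c^0$ and of vectors $e_{j,l}$ with $c(j)=c$ and $1\le l\le n$. Define
\[
v=\frac1{\sqrt G}\sum_ce_c^0,\qquad
a_{j,l}=\frac1{\sqrt G}\left(e^0_{c(j)}+\sqrt{ns}\,\Big(e_{j,l}-\frac1n\sum_{l'=1}^ne_{j,l'}\Big)\right).
\]
Then $\|a_{j,l}\|^2=(1+(n-1)s)/G$, and \eqref{eq:design} holds with $\alpha=ns/G$. By Lemma~\ref{lem:hard}, the smoothness is at most $2\nu(1+ns)\le L$. Using $s^2\ge\beta/n$, the block smoothness is at most
\[
2\nu\Big(\frac1s+\frac nG\Big)\le2\nu\Big(\frac{ns}\beta+\frac{2ns}\beta\Big)=\frac L\beta .
\]
So the instance lies in $\cP_\beta$.

Every $u\in\cA_k$ has the form $u=\sum_{j,l}x_{j,l}a_{j,l}$, where for each $j$ at most $n/2$ coefficients are nonzero. Put $S_j=\sum_lx_{j,l}$. Then $\sum_lx_{j,l}^2\ge2S_j^2/n$ and $\ip uv=\sum_jS_j/G$. The component of $u$ along the vectors $e_{j,l}$ is orthogonal to $v$, and its squared norm is
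\[
\frac{ns}G\sum_j\Big(\sum_lx_{j,l}^2-\frac{S_j^2}n\Big)
\ge\frac sG\sum_jS_j^2
\ge\frac1{G^2}\Big(\sum_jS_j\Big)^2=\ip uv^2 .
\]
Therefore $\ip uv^2\le\|u\|^2/2$, which is the hypothesis of Lemma~\ref{lem:run}.

Now apply \eqref{eq:master} with $\lambda/\nu=6ns/\kappa$. Its first inequality gives $R=\Omega(n\log(1/\epsilon)/\log(n\beta))$. Its second gives
\[
R=\Omega\Big(\sqrt{n\kappa/s}\,\log\frac1\epsilon\Big)=\Omega\Big(\sqrt{n\kappa}\,\min\big\{1,(n/\beta)^{1/4}\big\}\log\frac1\epsilon\Big).
\]

For the term $\sqrt\kappa$, take instead $G=1$, $s=\lfloor\beta\rfloor$, $\cH=\R$, $a_{j,l}=v=1$ and $\nu=L/8$. This instance lies in $\cP_\beta$ by Lemma~\ref{lem:hard}. By \eqref{eq:grad}, a span run gains at most one nonzero level per round. Its squared error is thus at least $\sum_{t=R+1}^Nq^{2t}\ge\frac12q^{2R}\|w^*\|^2$. Lemma~\ref{lem:reduce} and \eqref{eq:q} give $R=\Omega(\sqrt\kappa\log(1/\epsilon))$.

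The largest of the three bounds is at least a third of their sum. In both constructions $\dim\cH\le m(n+1)$, so the final dimension is $(nm)^{O(R)}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
For convex $L$-smooth losses and a $\lambda$-strongly convex regularizer, Katyusha \cite{Katyusha} reduces the expected objective gap by a factor $\delta$ using $O((n+\sqrt{n\kappa})\log(1/\delta))$ component gradients. A component gradient costs one round with a common sample. Taking $\delta=\epsilon/(\kappa+1)$ settles the case $\beta\le n$. It remains to obtain the rate $n+\sqrt\kappa+n^{3/4}\beta^{-1/4}\sqrt\kappa$.

\paragraph{The inner loop.}
Given $x^\circ\in\R^d$ and $\mu>0$, we approximate
\[
x^*=\arg\min_x\Big\{\phi(x)+\frac\mu2\|x-x^\circ\|^2\Big\}.
\]
Let $\tau=1/n$, let $T$ be a multiple of $n$, and start from a given point $x_0=z_0$. At step $t$ the snapshot is $\tilde x_t=x_{n\lfloor t/n\rfloor}$. Each machine $j$ draws a fresh uniform sample $l_j$, \emph{independently of the other machines}, and we set
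\begin{align*}
y_t&=(1-\tau)x_t+\tau z_t,\\
g_t^{[j]}&=\nabla_j\phi_{l_j}(y_t)-\nabla_j\phi_{l_j}(\tilde x_t)+\nabla_j\phi(\tilde x_t),\\
z_{t+1}&=(1-\tau)z_t+\tau(x^\circ-g_t/\mu),\\
x_{t+1}&=(1-\tau)x_t+\tau z_{t+1}.
\end{align*}
The output is $\hat x=x^\circ-\nabla\phi(x_T)/\mu$. A full gradient takes $n$ rounds, so the total cost is $3T+n$ rounds.

\begin{lemma}\label{lem:inner}
If $\mu\ge10L\big((n\beta)^{-1/2}+n^{-2}\big)$, then $\E\|\hat x-x^*\|^2\le n^4e^{-T/(2n)}\|x_0-x^*\|^2$.
\end{lemma}

\begin{proof}
Translate so that $x^*=0$, and put $h(x)=\phi(x)-\phi(0)-\ip{\nabla\phi(0)}{x}$. This function is convex, $L$-smooth and $(L/\beta)$-block-smooth, with $\min h=h(0)=0$. Let $\xi_t=g_t-\nabla\phi(y_t)$. Given the past, its blocks are independent and have mean zero. Summing their variances, and applying \eqref{eq:coco} to each loss with base point $0$, we get
\begin{equation}\label{eq:var}
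\sigma_t^2:=\E\|\xi_t\|^2\le\frac1n\sum_l\E\|\nabla\phi_l(y_t)-\nabla\phi_l(\tilde x_t)\|^2\le4L\,\E[h(y_t)+h(\tilde x_t)] .
\end{equation}

The accumulated noise may be long as a vector, but it has little effect on $h$. We therefore separate it from the iterate. Let $\eta=\tau/\mu$. Optimality gives $x^\circ=\nabla\phi(0)/\mu$, so $z_t=u_t+\zeta_t$, where $u_0=z_0$, $\zeta_0=0$ and
\[
u_{t+1}=(1-\tau)u_t-\eta\nabla h(y_t),\qquad\zeta_{t+1}=(1-\tau)\zeta_t-\eta\xi_t .
\]
Put $Z_t=\E\|\zeta_t\|^2$. The vector $\zeta_t$ is a combination of the martingale differences $\xi_0,\dots,\xi_{t-1}$ with deterministic coefficients. Adding its terms in order and applying \eqref{eq:noise} conditionally on the past gives the first inequality below. The second uses $\tau\le1/2$:
\begin{equation}\label{eq:zeta}
\E\, h(\zeta_t)\le\frac L{2\beta}Z_t,\qquad Z_{t+1}\le\Big(1-\frac{3\tau}2\Big)Z_t+\eta^2\sigma_t^2 .
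\end{equation}

Write $x_{t+1}=\bar x-\tau\eta\xi_t$, where the point
\[
\bar x=(1-\tau)x_t+\tau(1-\tau)\zeta_t+\tau u_{t+1}=y_t+\tau(u_{t+1}-u_t)-\tau^2\zeta_t
\]
is determined by the past. The tangent plane of $h$ at $y_t$ lies below $h$ at $x_t$ and at $(1-\tau)\zeta_t$, and $h((1-\tau)\zeta_t)\le h(\zeta_t)$. Together with smoothness, this gives
\[
h(\bar x)\le(1-\tau)h(x_t)+\tau h(\zeta_t)+\tau\ip{\nabla h(y_t)}{u_{t+1}}+L\tau^2\|u_{t+1}-u_t\|^2+L\tau^4\|\zeta_t\|^2 .
\]
Since $\tau\nabla h(y_t)=\mu((1-\tau)u_t-u_{t+1})$,
\[
\tau\ip{\nabla h(y_t)}{u_{t+1}}=\frac\mu2\Big((1-\tau)\|u_t\|^2-(1+\tau)\|u_{t+1}\|^2-(1-\tau)\|u_{t+1}-u_t\|^2\Big).
\]
Using only $\mu\ge4L\tau^2$ and $\tau\le1/2$, we obtain, for arbitrary values of $x_t,u_t,\zeta_t$,
\begin{equation}\label{eq:step}
h(\bar x)+\frac\mu2\|u_{t+1}\|^2\le(1-\tau)\Big(h(x_t)+\frac\mu2\|u_t\|^2\Big)+\tau h(\zeta_t)+L\tau^4\|\zeta_t\|^2 .
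\end{equation}

Let $B=L/\beta+L\tau^3$ and $\Phi_t=\E[h(x_t)+\frac\mu2\|u_t\|^2]$. By \eqref{eq:noise}, \eqref{eq:zeta} and \eqref{eq:step},
\[
\Phi_{t+1}\le(1-\tau)\Phi_t+\tau BZ_t+B\eta^2\sigma_t^2 .
\]
So the potential $\Psi_t=\Phi_t+2BZ_t$ satisfies
\begin{equation}\label{eq:psi}
\Psi_{t+1}\le(1-\tau)\Psi_t+3B\eta^2\sigma_t^2 .
\end{equation}
Also, since $y_t=(1-\tau)x_t+\tau\zeta_t+\tau u_t$, inequality \eqref{eq:double} and convexity give
\[
\E\, h(y_t)\le2(1-\tau)\E\, h(x_t)+2\tau\E\, h(\zeta_t)+L\tau^2\E\|u_t\|^2\le2\Psi_t .
\]

Let $\rho=1-\tau/2$, so that $\rho^n\ge1/2$. We show by induction that $\Psi_t\le\rho^t\Psi_0$. If this holds up to time $t$, then $\E\, h(y_t)$ and $\E\, h(\tilde x_t)$ are both at most $2\rho^t\Psi_0$. By \eqref{eq:var}, $\sigma_t^2\le16L\rho^t\Psi_0$. The hypothesis on $\mu$ implies $\mu^2\ge96BL\tau$, that is, $48BL\eta^2\le\tau/2$. So \eqref{eq:psi} gives $\Psi_{t+1}\le\rho^{t+1}\Psi_0$.

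Finally, $\hat x=-\nabla h(x_T)/\mu$ and $\Psi_0\le\frac{L+\mu}2\|x_0\|^2$. Since $L/\mu\le n^2/4$,
\[
\E\|\hat x\|^2\le\frac{2L}{\mu^2}\,\E\, h(x_T)\le\frac L\mu\Big(1+\frac L\mu\Big)\rho^T\|x_0\|^2\le n^4e^{-T/(2n)}\|x_0\|^2 .\qedhere
\]
\end{proof}

\paragraph{The outer loop.}
Let $\gamma=10L((n\beta)^{-1/2}+n^{-2})$, $\mu=\gamma+\lambda$ and $\theta=\sqrt{\lambda/\mu}$. The envelope $M$ is $\gamma$-smooth and $\theta^2\gamma$-strongly convex, and $\prox(y)$ is the point $x^*$ above for $x^\circ=\gamma y/\mu$. Starting from $w_0=p_0=0$, set
\[
y=\frac{w_k+\theta p_k}{1+\theta},\qquad w_{k+1}=\hat x,\qquad p_{k+1}=w_k+\frac{w_{k+1}-w_k}\theta ,
\]
where $\hat x$ is the output of the inner loop with $x^\circ=\gamma y/\mu$ and $x_0=y$. Define
\[
V_k=M(w_k)-M(w^*)+\frac{\theta^2\gamma}2\|p_k-w^*\|^2 .
\]

Suppose first that $\hat x=\prox(y)$. Put $\bar p=(1-\theta)p_k+\theta y$. Then $p_{k+1}=\bar p-\nabla M(y)/(\theta\gamma)$ and $\theta(\bar p-w^*)=(1-\theta)(y-w_k)+\theta(y-w^*)$. Smoothness gives the first inequality below, and convexity and strong convexity give the second:
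\[
V_{k+1}\le M(y)-M(w^*)-\theta\ip{\nabla M(y)}{\bar p-w^*}+\frac{\theta^2\gamma}2\|\bar p-w^*\|^2\le(1-\theta)V_k .
\]

In general, the error $r=\hat x-\prox(y)$ changes each of $\sqrt{M(w_{k+1})-M(w^*)}$ and $\theta\sqrt{\gamma/2}\,\|p_{k+1}-w^*\|$ by at most $\sqrt{\gamma/2}\,\|r\|$. Hence
\[
\sqrt{V_{k+1}}\le\sqrt{(1-\theta)V_k}+\sqrt\gamma\,\|r\| .
\]
Because $y$ is a convex combination of $w_k$ and $p_k$, we have $\|y-\prox(y)\|^2\le\|y-w^*\|^2\le2V_k/(\theta^2\gamma)$.

Choose $T$ so that $n^4e^{-T/(2n)}\le\theta^4/32$. As $\theta^{-2}=O(\kappa)$, we can take $T=O(n\log(n\kappa))$. Lemma~\ref{lem:inner} then gives $\gamma\,\E\|r\|^2\le\theta^2\,\E V_k/16$, and Minkowski's inequality gives $\sqrt{\E V_{k+1}}\le(1-\theta/4)\sqrt{\E V_k}$. Since $V_0\le\gamma\|w^*\|^2$,
\[
\E\|w_k-w^*\|^2\le2\theta^{-2}e^{-\theta k/2}\|w^*\|^2 .
\]
So $O(\theta^{-1}\log(\kappa/\epsilon))$ outer steps suffice, each of $O(n\log(n\kappa))$ rounds. The theorem follows from
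\[
\frac n\theta=n\sqrt{1+\gamma/\lambda}=O\big(n+\sqrt\kappa+n^{3/4}\beta^{-1/4}\sqrt\kappa\big).\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:common}}\label{sec:common}
Use the losses \eqref{eq:hard} with
\[
G=1,\qquad s=\lfloor\beta\rfloor,\qquad\cH=\R^n,\qquad v=\frac1{\sqrt n}\sum_le_l,\qquad a_{j,l}=\sqrt n\,e_l,\qquad\nu=\frac L{8n}.
\]
Condition \eqref{eq:design} holds with $\alpha=n$, and Lemma~\ref{lem:hard} shows that the instance lies in $\cP_\beta$. In a run with a common sample, each $\cA_k$ is spanned by at most $n/2$ coordinate vectors. The projection of $v$ onto it therefore has squared norm at most $1/2$. So \eqref{eq:master} holds for common-sample algorithms, and gives $R=\Omega(\sqrt{n\kappa}\log(1/\epsilon))$. \qed

\medskip
With $s=1$ only one machine holds data, so this argument applies to all algorithms. Here $\frac1n\sum_la_{j,l}a_{j,l}^T=I$, so the average $\phi$ is $4\nu$-smooth. If only $\phi$ is required to be $L$-smooth, we may take $\nu=L/4$ and obtain $\Omega(n\sqrt\kappa\log(1/\epsilon))$ rounds. Accelerated gradient descent, at $n$ rounds per gradient, takes $O(n\sqrt\kappa\log(\kappa/\epsilon))$.

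\subsection{Proof of Theorem \ref{thm:quad}}
Run the algorithm of Section~\ref{sec:upper} with $\gamma=32L(\beta^{-1}+n^{-2})$. We will show that the inner loop satisfies
\begin{equation}\label{eq:quadinner}
\E\|\hat x-x^*\|^2\le dn^4e^{-T/(2n)}\|x_0-x^*\|^2 .
\end{equation}
The analysis of the outer loop then applies with $T=O(n\log(dn\kappa))$ and $n/\theta=O(n+\sqrt\kappa+n\sqrt{\kappa/\beta})$, which proves the theorem.

Again translate so that $x^*=0$. Let $H_l$ be the Hessian of $\phi_l$ and let $H$ be their average, so that $h(x)=\frac12x^THx$. The state $\omega_t=(H^{1/2}x_t,\sqrt\mu\,z_t)$ lies in $\mathrm{range}(H)\times\R^d$ and evolves as
\[
\omega_{t+1}=\cT\omega_t-\eta J\xi_t,\qquad J\xi=(\tau H^{1/2}\xi,\sqrt\mu\,\xi),
\]
where $\cT$ is the linear map given by a step without noise. Inequality \eqref{eq:step} with $\zeta_t=0$ says that $\|\cT\|^2\le1-\tau$. Also $\|J\|^2\le\tau^2L+\mu\le2\mu$.

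We track the operator norm $Q_t=\|\E\,\omega_t\omega_t^T\|$. Since $\xi_t$ has conditional mean zero,
\begin{equation}\label{eq:Q}
Q_{t+1}\le(1-\tau)Q_t+2\mu\eta^2\,\|\E\,\xi_t\xi_t^T\| .
\end{equation}
Assume that $Q_i\le\rho^iQ_0$ for all $i\le t$. The vector $H^{1/2}y_t$ is the image of $\omega_t$ under a map of squared norm at most $1+\tau^2L/\mu\le2$. The vector $H^{1/2}\tilde x_t$ is part of a state that is fewer than $n$ steps old. So for every fixed vector $p$,
\[
\E\ip{p}{H^{1/2}(y_t-\tilde x_t)}^2\le8\rho^tQ_0\|p\|^2 .
\]

The matrix $\E\,\xi_t\xi_t^T$ is block diagonal, so its norm is attained at a unit vector $b$ supported on one block. Since $H_l\preceq nH$, we can write $H_lb=H^{1/2}p_l$ with
\[
\|p_l\|^2=b^TH_lH^+H_lb\le n\,b^TH_lb\le nL/\beta ,
\]
where $H^+$ is the pseudoinverse. Therefore
\[
\|\E\,\xi_t\xi_t^T\|=\E\ip{b}{\xi_t}^2\le\frac1n\sum_l\E\ip{H_lb}{y_t-\tilde x_t}^2\le\frac{8nL}\beta\,\rho^tQ_0 .
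\]
As $\mu\ge32L/\beta$, the last term of \eqref{eq:Q} is at most $\frac\tau2\rho^tQ_0$. This completes the induction.

Finally, $\E\, h(x_T)\le\frac12\E\|\omega_T\|^2\le dQ_T$ and $Q_0\le(L+\mu)\|x_0\|^2$. Combining these with $\|\hat x\|^2\le2Lh(x_T)/\mu^2$ and $L/\mu\le n^2/4$ gives \eqref{eq:quadinner}. \qed

\section{Conclusion}
We have determined, up to logarithmic factors, how many rounds are saved when each machine in a feature partition picks its own sample. The bound of Chen, Luo and Zhang stays tight until the spread $\beta$ reaches $n$. The coefficient of $\sqrt\kappa$ then falls as $n^{3/4}\beta^{-1/4}$, and at $\beta=n^3$ it reaches the value for non-incremental algorithms.

The tightness concerns bounds that do not depend on the dimension. We do not know whether non-quadratic losses force the same rate in polynomial dimension, or whether Theorem~\ref{thm:quad} is optimal for quadratics of polynomial dimension.

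\end{document}
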